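\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\head}[1]{\bigskip{\it #1 ---}}

\begin{document}

\title{Fixed points of random Boolean networks:\\ a limit law in the chaotic phase and the onset of complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fixed points of random Boolean networks with fixed in-degree $K$, a positive fraction of external inputs and a sign-symmetric ensemble of functions. This covers Kauffman's model. For a random external condition we find the limit law of the number of fixed points throughout the chaotic phase, provided the functions are not all affine. Given the short feedback loops, the numbers of clusters of each size are independent Poisson variables, whose means are generated by an explicit product over the loops. We then prove that the order--chaos line is the exact threshold for computing an approximate fixed point from the external condition by a rule of sublinear sensitivity. Finally, with free external inputs, the bulk of the fixed points shatters at some density of regulated nodes if and only if the mean sensitivity of the functions exceeds one. In this sense, the conjecture that only the AND-OR class avoids clustering fails for every $K\ge4$.
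\end{abstract}

\maketitle

\head{Introduction}
Kauffman proposed random Boolean networks in 1969 as a model of gene regulation, with attractors standing for cell types \cite{Kauffman}. They have an ordered phase, in which a small perturbation dies out, and a chaotic phase, in which it spreads \cite{DP}. Their simplest attractors are the fixed points, which do not depend on the order of the updates.

Correale, Leone, Pagnani, Weigt and Zecchina treated the fixed points as solutions of a constraint satisfaction problem \cite{CLPWZ,CLPWZ2}. They asked how many there are, how they are arranged, and where the problem becomes complex. Leaving the external inputs free, they predicted a clustering transition by the cavity method, and conjectured that only the AND-OR class escapes it.

For a given external condition the mean number of fixed points is one. An entropy then says nothing, and one needs the whole distribution. Moments have been studied in \cite{ST,LPPZ,MTBD}. The closest work is that of Marcus, Turner, Bunin and Derrida \cite{MTBD}, who mostly use Poisson in-degrees. They compute the first two moments, show that the fixed points form finite clusters generated by short loops, and obtain the full distribution in the ordered phase. They point out that their method for the distribution does not work in the chaotic phase.

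Our main result, Theorem~\ref{th:law}, gives the distribution in the whole chaotic phase, for fixed in-degree and non-affine ensembles. There are two obstacles. First, the $r$th moment is governed by a nonlinear equation in $2^r-1$ unknowns, whose relevant solutions must be found for every $r$. We do this by combining Post's completeness theorem with a noise argument. Second, the moments grow doubly exponentially, so the ordinary method of moments does not apply. We therefore compute them conditionally on the short loops, in the spirit of small subgraph conditioning \cite{RW}. Theorem~\ref{th:hard} then locates the onset of complexity for rules of low sensitivity, and Theorem~\ref{th:free} classifies the ensembles whose fixed points shatter when the external inputs are free.

\head{The model}
We write Boolean values as $\pm1$, and $|x-y|$ for Hamming distance. Fix $K$, a number $0<\alpha<1$, and a law $\nu$ on functions $\{\pm1\}^K\to\{\pm1\}$. We assume that $\nu$ is \emph{sign-symmetric}, that is, invariant under negation of any input and of the output. A function is \emph{affine} if it is plus or minus a product of some of its inputs.

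Independently, each node $a\in\{1,\dots,N\}$ chooses inputs $a_1,\dots,a_K$ uniformly with replacement. With probability $\alpha$ it is regulated and receives a function $F_a$ of law $\nu$. Otherwise it belongs to the set $\cE$ of external nodes. These data form the \emph{network}. An \emph{external condition} $u\in\{\pm1\}^{\cE}$ sets $F_a\equiv u_a$ for $a\in\cE$, so the inputs of external nodes are dummies. We take $u$ uniform. The $F_a$ are then independent, with a common sign-symmetric law $\bar\nu$. Put
\[
H_u(x)=\#\{a:\ x_a\ne F_a(x_{a_1},\dots,x_{a_K})\},\qquad
\Fix(u)=\{x:H_u(x)=0\},\qquad Z=|\Fix(u)|.
\]
The \emph{$\delta$-clusters} of a set of configurations are its connected components when points at distance at most $\delta N$ are joined. ``With high probability'' (w.h.p.) refers to $N\to\infty$, and $c,C$ are positive constants independent of $N$.

This is the model of \cite{CLPWZ}, except that the kinds of the nodes are drawn independently. It also covers Kauffman's model with independent table entries of bias $p\in(0,1)$. That ensemble is invariant under input negations. Multiplying each $x_a$ by an independent random sign makes it invariant under output negation too, and its constant functions serve as external nodes.

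Identify $F$ with its multilinear expansion $\sum_V\hat F(V)\prod_{i\in V}y_i$. Under $\bar\nu$, distinct coefficients are orthogonal. Hence, if $(y_i,y_i')$ are independent pairs of signs with $\E y_iy_i'=q$, then
\begin{equation}\label{eq:Q}
\E F(y)F(y')=Q(q):=\sum_V\E\hat F(V)^2\,q^{|V|}.
\end{equation}
Set $\lambda=Q'(1)=\alpha I$. Here $I$ is the \emph{mean sensitivity} of $\nu$, the expected number of inputs whose flip changes the output. The chaotic phase is $\lambda>1$. Kauffman's model has $\lambda=2Kp(1-p)$. The two-input ensemble of \cite{CLPWZ}, with a fraction $\xi$ of XOR functions, has $\lambda=\alpha(1+\xi)$.

The polynomial $Q$ is a probability generating function with $Q(0)>0$. If $\lambda\le1$, its iterates satisfy $Q^t(0)\to1$. If $\lambda>1$, it has a unique fixed point $q_*$ in $[0,1)$. This point attracts all of $[0,1)$, and $Q'(q_*)<1$. There is no fixed point in $[-1,0]$, where $Q(q)\ge Q(0)+(1-Q(0))q>q$. In terms of distances, put
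\[
g(d)=\frac{1-Q(1-2d)}2,\qquad g_\rho(d)=g(d)+\frac{(1-\alpha)(1-\rho)}2,\qquad
d_*=\frac{1-q_*}2,\qquad \delta_*=\frac{d_*}2 .
\]
Always $g(d)\le\lambda d$. If $\lambda>1$, concavity on $[0,1/2]$ gives
\begin{equation}\label{eq:expand}
g(d)\ge(1+c)d\qquad(0\le d\le\delta_*).
\end{equation}

Let $u,u'$ be uniform conditions whose coordinates independently have correlation $\rho\in[0,1]$. Evaluate the function of a node at $x$ under $u$, and at $y$ under $u'$, where $|x-y|=k$. The first output is a uniform sign, and independently of it the two outputs differ with probability $g_\rho(k/N)$. Summing over $x$ and $y$,
\begin{equation}\label{eq:pairs}
b_\rho(k):=\E\,\#\{(x,y)\in\Fix(u)\times\Fix(u'):|x-y|=k\}
=\Pp\big[\Bin(N,g_\rho(k/N))=k\big].
\end{equation}
We shall use Chernoff's bound for a sum $X$ of independent Bernoulli variables with mean $M$:
\begin{equation}\label{eq:chernoff}
\Pp(X=k)\le\exp\{-(M-k)^2/(2\max(M,k))\}.
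\end{equation}

\begin{lemma}\label{lem:pairs}
If $\lambda>1$ and $k\le\delta_*N$, then $b_\rho(k)\le e^{-ck-c(1-\rho)N}$. If $\lambda\neq1$, then $\E Z=1$ and $\E Z^2=O(1)$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:expand}) and (\ref{eq:chernoff}). Each $x$ is fixed with probability $2^{-N}$, so $\E Z=1$. Also $\E Z^2=\sum_kb_1(k)$. If $\lambda<1$, then $b_1(k)\le e^{-(1-\lambda)^2k/2}$. If $\lambda>1$, the terms with $k/N$ bounded away from $0$ and $d_*$ are exponentially small. Near $d_*$, Stirling's formula and $g'(d_*)<1$ give $b_1(k)\le CN^{-1/2}e^{-cN(k/N-d_*)^2}$.
\end{proof}

\head{Feedback loops and number of fixed points}
Let $\lambda>1$. We first construct the random means that enter the limit law.

Take an infinite tree in which each node has $K$ inputs and an independent function of law $\bar\nu$. Given the functions, let $m^{(t)}$ be the mean output at the root when the nodes at depth $t$ receive independent uniform signs. By multilinearity and $\E\hat F(\emptyset)=0$, this is a bounded martingale. Its limit $m$ is the \emph{bias} of the tree (compare the local magnetizations of \cite{DF}). It satisfies $m=F(m_1,\dots,m_K)$, where the $m_i$ are the biases of the subtrees. Moreover $\E m=0$ and $\E m^2=\lim Q^t(0)=q_*$. Define
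\begin{equation}\label{eq:mu}
\mu_r(\omega)=\E\prod_{j=1}^r\frac{1+\omega_jm}2\quad(\omega\in\{\pm1\}^r),\qquad
\tau_k=\sum_{i=1}^K\E\big[\partial_iF(m_1,\dots,m_K)^k\big].
\end{equation}
The law $\mu_r$ has full support because $q_*<1$. Output symmetry gives $\tau_k=0$ for odd $k$. Since $|\partial_iF|\le1$, for even $k\ge2$ we have $0\le\tau_k\le\tau_2=Q'(q_*)<1$.

A \emph{decorated loop} $C$ of length $|C|=\ell$ is built as follows. Take a directed $\ell$-cycle. From each of its nodes grow a branching process of descendants with Poisson$(K)$ offspring. Every node so far receives a function of law $\bar\nu$ and reads its predecessor in a uniformly chosen input slot. Each of its other $K-1$ slots, its \emph{side inputs}, carries an infinite tree as above. All choices are independent. Let $\pi$ be the measure that equals $K^\ell/\ell$ times this law on loops of length $\ell$. Let $\cC$ be a Poisson process of intensity $\pi$.

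For $R\ge\ell$, the \emph{$R$-pattern} of a loop consists of the loop, its descendants up to generation $R$, and the side trees of these nodes cut at depth $R$. The leaves of the cut trees are called \emph{sources}. The pattern records the wiring, and the functions at all nodes except the sources. The same definition applies to a directed cycle of the finite network under the condition $u$. By the usual factorial moment computation for short cycles, the pattern counts of the network converge jointly in law to those of $\cC$.

Once values are given to the side inputs, each loop node or descendant is either \emph{closed}, with output independent of its predecessor, or \emph{open}, with output equal to a sign times its predecessor. The loop is \emph{positive} or \emph{negative} if all its nodes are open and the product of their signs is $+1$ or $-1$, respectively. Its \emph{avalanche} consists of the loop and the open descendants joined to it through open nodes. The loop is \emph{free} if it is positive and its avalanche is finite.

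Given $C$, let the side inputs be independent signs whose means are the biases of their trees. Put
\[
\Delta_C=\Pp(\text{positive}\mid C)-\Pp(\text{negative}\mid C),\qquad
\phi_C=\Pp(\text{free}\mid C),
\]
and define
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\sum_{n\ge0}\Lambda_nz^n:=\lim_{R\to\infty}\ \prod_{C\in\cC,\ |C|\le R}\big[1+\Delta_C+(z-2)\phi_C\big].
\end{equation}

To see that this makes sense, let $\zeta<1$ solve $\zeta=e^{\lambda(\zeta-1)}$. It is the extinction probability of a Poisson$(\lambda)$ branching process, and $\lambda\zeta<1$. Then
\begin{equation}\label{eq:integrals}
\int_{|C|=\ell}\Delta_C^k\,d\pi=\frac{\tau_k^\ell}{\ell},\qquad
\int_{|C|=\ell}\phi_C\,d\pi=\frac{(\lambda\zeta)^\ell}{2\ell}.
\end{equation}
The first identity holds because $\Delta_C$ is the product of the independent derivatives $\partial_iF(m_1,\dots,m_K)$ along the loop. For the second, average over the decoration. Nodes are then independently open with probability $\lambda/K$, with symmetric signs, and the open descendants form Poisson$(\lambda)$ branching processes.

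By (\ref{eq:integrals}), $\sum_{|C|\le R}\Delta_C$ is a martingale bounded in $L^2$, and $\sum_C(\Delta_C^2+\phi_C)<\infty$ almost surely. So (\ref{eq:Lambda}) converges almost surely, locally uniformly in $z$. Each factor has nonnegative coefficients, so $\Lambda_n\ge0$. Finally,
\begin{equation}\label{eq:Ar}
\E\prod_{|C|\le R}(1+\Delta_C)^r=\exp\int_{|C|\le R}\big[(1+\Delta_C)^r-1\big]d\pi
\ \uparrow\ A_r:=\prod_{k=1}^r(1-\tau_k)^{-\binom rk}.
\end{equation}
Hence for $0\le z\le2$ the convergence in (\ref{eq:Lambda}) holds in every $L^r$.

\begin{theorem}\label{th:law}
Suppose that $\lambda>1$ and that $\nu$ gives positive weight to a non-affine function. By clusters we mean $\delta_*$-clusters.

(a) $Z$ converges in law to $\sum_{n\ge0}2^nY_n$, where, given $\cC$, the $Y_n$ are independent Poisson variables with means $\Lambda_n$. In particular
\[
\Pp(\text{there is no fixed point})\longrightarrow\E\,e^{-\Lambda(1)}.
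\]

(b) The diameters of the clusters of $\Fix(u)$ are bounded in probability, and w.h.p. their cardinalities are powers of two. For fixed $r$ and any neighborhood of $\mu_r$, w.h.p. all fixed points $x^1,\dots,x^r$ from distinct clusters have the empirical law of $(x^1_a,\dots,x^r_a)_{a\le N}$ in that neighborhood.

(c) Fix $s\ge1$, and let $\epsilon_N\to0$ with $N\epsilon_N\to\infty$. Obtain $u^1,\dots,u^s$ independently from $u$ by resampling each coordinate with probability $\epsilon_N$. Let $Y^e_n$ be the number of clusters of $\Fix(u^e)$ with $2^n$ points. The array $(Y_n^e)$ converges in law, jointly with the pattern counts. Given $\cC$, the limiting $Y_n^e$ are independent Poisson variables with means $\Lambda_n$.
\end{theorem}

By (\ref{eq:integrals}), $\E\Lambda(z)=(1-\lambda\zeta)^{1-z/2}$ for $0\le z\le2$. Since $\E Z^2$ is bounded, the mean number of clusters tends to
\[
\sqrt{1-\lambda\zeta},
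\]
which depends on the ensemble only through $\lambda$. It is about $0.612$ for Kauffman's model with $K=3$ and $p=1/2$. By Jensen's inequality, the limiting probability of having no fixed point exceeds $1/e$. Part (c) says that a random change of a diverging but sublinear number of external inputs keeps $\Lambda$ and redraws the Poisson variables.

The non-affine hypothesis is necessary. Without it, $\Fix(u)$ is empty or a coset of a subgroup of $\{\pm1\}^N$, so the number of clusters is zero or a power of two. The next two sections prove the theorem and assume its hypotheses.

\head{Separated replicas}
Call the elements of $\Omega=\{\pm1\}^r$ \emph{columns}. For a law $\mu$ on $\Omega$, let $T\mu$ be the law obtained by applying one function of law $\bar\nu$, coordinate by coordinate, to $K$ independent columns of law $\mu$. The recursion for $m$ gives $T\mu_r=\mu_r$. The key fact is that there is no other solution with distinct coordinates.

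\begin{lemma}\label{lem:rigid}
If $T\mu=\mu$ and no two coordinates are $\mu$-almost surely equal, then $\mu=\mu_r$.
\end{lemma}

\begin{proof}
We first show that $\mu$ has full support. The support is closed under coordinatewise application of every function charged by $\bar\nu$, and hence of all their compositions. Post's criterion \cite{Post} states that a family of Boolean functions generates all Boolean functions unless it lies in one of five classes: the functions preserving $+1$, those preserving $-1$, the self-dual (odd) ones, the monotone ones and the affine ones. Our family contains both constants, which excludes the first three classes. It also contains a non-affine $F$ together with $-F$, which excludes the last two.

Write the elements of the support as the columns of a matrix. Its $r$ rows are distinct by hypothesis. Some Boolean function therefore takes any prescribed values on these rows. So the support is all of $\Omega$.

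We may now write $\mu=\beta U+(1-\beta)\mu'$, where $U$ is uniform on $\Omega$ and $0<\beta<1$. Put independent columns of law $\mu$ at depth $t$ of the infinite tree. The column at the root has law $T^t\mu=\mu$. Condition on the functions, on the set of leaves drawn from $U$, and on the columns at the other leaves. The $r$ outputs at the root are then independent. Call their means $M_1,\dots,M_r$.

Two conditionally independent copies of coordinate $j$ have correlation $1-\beta$ at each leaf. Coordinate $j$ and a fresh uniform assignment have correlation $0$. Iterating (\ref{eq:Q}) gives
\[
\E M_j^2=Q^t(1-\beta),\qquad \E M_jm^{(t)}=\E(m^{(t)})^2=Q^t(0).
\]
Both sequences tend to $q_*$, so $\E(M_j-m^{(t)})^2\to0$. Therefore $\mu(\omega)=\E\prod_j\frac12(1+\omega_jM_j)\to\mu_r(\omega)$.
\end{proof}

Extracting independent noise from a law of full support is a standard device for correlated spaces \cite{Mossel}. A related distinction between affine and non-affine gates appears in Savick\'y's work on random formulas \cite{Savicky}.

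Assign to each replica $j\le r$ a condition index $e(j)\le s$. A \emph{separated tuple} is a tuple $\mathbf x=(x^1,\dots,x^r)$ with $x^j\in\Fix(u^{e(j)})$ and all mutual distances greater than $\delta_*N$. Let $S$ be their number. The \emph{type} of a tuple is the empirical law of its $N$ columns.

\begin{lemma}\label{lem:count}
$\E S\to A_r$. The expected number of separated tuples whose type is outside a given neighborhood of $\mu_r$ is exponentially small.
\end{lemma}

\begin{proof}
For a tuple of type $\mu$, the output column of a node has law $T_N\mu=T\mu+v_N$. The vector $v_N=O(\epsilon_N)$ comes from external nodes at which the conditions differ, and does not depend on $\mu$. Nodes are independent. So, as in \cite{ST,MTBD}, the expected number of tuples of fixed points of type $\mu$ is
\begin{equation}\label{eq:multi}
N!\prod_{\omega\in\Omega}\frac{(T_N\mu)(\omega)^{N\mu(\omega)}}{(N\mu(\omega))!}
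\ \le\ e^{-N\,\mathrm{KL}(\mu\|T_N\mu)},
\end{equation}
where KL is relative entropy.

Consider the laws that lie outside an open neighborhood of $\mu_r$ and under which any two coordinates differ with probability at least $\delta_*$. They form a compact set, which contains no fixed point of $T$ by Lemma~\ref{lem:rigid}. By Pinsker's inequality, (\ref{eq:multi}) is at most $e^{-cN}$ on this set. There are polynomially many types, so the second claim follows.

Near $\mu_r$ all distances are close to $d_*N$, and separation is automatic. We compute the Jacobian of $\Phi(\mu)=\mu-T\mu$ in the $D=2^r-1$ coordinates $\hat\mu(J)=\E_\mu\prod_{j\in J}\omega_j$, $J\ne\emptyset$. The coordinate $\widehat{T\mu}(J)$ depends only on the $\hat\mu(J')$ with $J'\subseteq J$, so the Jacobian is triangular.

Let $\omega^1,\dots,\omega^K$ be the input columns. In $\prod_{j\in J}F(\omega^1_j,\dots,\omega^K_j)$, regarded as a polynomial in $\omega^i$, the coefficient of $\prod_{j\in J}\omega^i_j$ is $\prod_{j\in J}\partial_iF(\omega^1_j,\dots,\omega^K_j)$. Averaging under $\mu_r$ and summing over $i$ shows that the diagonal entry of $T'(\mu_r)$ at $J$ is $\tau_{|J|}$. Thus $\det\Phi'(\mu_r)=1/A_r>0$.

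By the inverse function theorem there is $\bar\mu_N\to\mu_r$ with $\Phi(\bar\mu_N)=v_N$. In a small fixed neighborhood of $\mu_r$, write $\mu=\bar\mu_N+h/\sqrt N$, now using $D$ of the probabilities as coordinates. The vector $\sqrt N(\mu-T_N\mu)$ has norm at least $c|h|$, and tends to $\Phi'(\mu_r)h$ locally uniformly.

By Stirling's formula, (\ref{eq:multi}) is therefore at most $CN^{-D/2}e^{-c|h|^2}$. For bounded $h$ it equals $N^{-D/2}[\varphi(\Phi'(\mu_r)h)+o(1)]$, where $\varphi$ is the Gaussian density in the multinomial central limit theorem for $\mu_r$. The values of $h$ form a grid of mesh $N^{-1/2}$. So the sum tends to $\int\varphi(\Phi'(\mu_r)h)\,dh=A_r$.
\end{proof}

\head{Structure of the clusters}
We study the surroundings of a separated tuple by planting it. The \emph{planted law} $\Pp^*$ is the law of the network, the conditions and a marked tuple defined by
\[
\E^*f=\frac1{\E S}\,\E\sum_{\mathbf x\ \mathrm{separated}}f(\mathbf x).
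\]
By Lemma~\ref{lem:count}, the type $\mu$ of the marked tuple tends to $\mu_r$ in probability. We may thus condition on $\mathbf x$ and suppose that $\mu\to\mu_r$. Then $\mu(\omega)/(T_N\mu)(\omega)\to1$ for all $\omega$.

Given $\mathbf x$, the nodes are independent. A node with column $\omega$ has its original law conditioned on its own $r$ equations, an event of probability $(T_N\mu)(\omega)\ge c$. Conditioning therefore multiplies the probability of an event involving boundedly many nodes by at most a constant. First moment bounds give three facts.
\begin{enumerate}
\item[(P1)] W.h.p. no connected subgraph of a given bounded size has more edges than nodes.
\item[(P2)] The expected number of nodes within bounded distance of the loops of bounded length is bounded.
\item[(P3)] W.h.p. the conditions $u,u^1,\dots,u^s$ agree at all the external nodes among them.
\end{enumerate}

Let $2^{n(x^j)}$ be the number of points of $\Fix(u^{e(j)})$ within distance $\delta_*N$ of $x^j$. Call a loop \emph{$R$-free} if it is positive and its avalanche has at most $R$ nodes. Let $n_R(x^j)$ be the number of loops that are $R$-free when the side inputs take their values from $x^j$.

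\begin{lemma}\label{lem:cubes}
The variables $S$ are uniformly integrable under $\Pp$. For each $j$,
\[
\lim_{R\to\infty}\limsup_{N\to\infty}\Pp^*\big[n(x^j)\ne n_R(x^j)\big]=0.
\]
\end{lemma}

\begin{proof}
Fix $e$, $j$ and $1\le k\le\delta_*N$. Group the configurations $y$ with $|y-x^j|=k$ according to the numbers $k_\omega$ of flipped nodes having column $\omega$. Let $p_\omega$ be the planted probability that a node with column $\omega$ outputs $-\omega_j$ at $y$ under $u^e$. It is constant within a group. The expected number of points of $\Fix(u^e)$ in the group is
\[
\prod_\omega\Pp\big[\Bin(N\mu(\omega),p_\omega)=k_\omega\big]
\le\Pp\Big[\sum_\omega\Bin(N\mu(\omega),p_\omega)=k\Big],
\]
with independent binomials. Removing the conditioning gives $\sum_\omega(T_N\mu)(\omega)p_\omega\ge g(k/N)$. By (\ref{eq:expand}), the sum of binomials thus has mean at least $(1+c)k$. There are at most $(k+1)^{2^r}$ groups, so (\ref{eq:chernoff}) gives
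\begin{equation}\label{eq:near}
\E^*\big[\#\{y\in\Fix(u^e):|y-x^j|=k\}\ \big|\ \mathbf x\big]\le(k+1)^{2^r}e^{-ck}.
\end{equation}

A point of $\Fix(u^e)$ farther than $\delta_*N$ from every replica extends $\mathbf x$ to a separated $(r+1)$-tuple. The planted mean number of such points tends to $A_{r+1}/A_r$. Together with (\ref{eq:near}), this shows that each $|\Fix(u^e)|$, and hence $S$, is tight under $\Pp^*$. Since $\E[S;S>M]=\E S\cdot\Pp^*(S>M)$, uniform integrability follows.

By (\ref{eq:near}), outside an event of probability tending to zero with $R$, every $y\in\Fix(u^{e(j)})$ within $\delta_*N$ of $x^j$ differs from $x^j$ on a set $B$ of at most $R$ nodes. Every node of $B$ has an input in $B$. No node of the network has two input slots in $B$: following both backwards inside $B$ would produce a subgraph excluded by (P1).

Hence $B$ is a disjoint union of loops with trees of descendants, and a node that reads $B$ belongs to $B$ exactly when it is open. These loops are positive, because $x^j$ satisfies their equations. So $B$ is a union of avalanches of $R$-free loops.

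Conversely, by (P1) the avalanches of distinct $R$-free loops are disjoint, and no node has two input slots in their union. Flipping any collection of them gives a fixed point. By (P2) their total size is w.h.p. below $\delta_*N$. Thus $n(x^j)=n_R(x^j)$.
\end{proof}

Let $G=\prod_C\gamma(C)$, where $\gamma$ takes values in $[0,1]$, depends only on the $R_0$-pattern, and equals $1$ for $|C|>R_0$. We use the same notation for the network and for $\cC$. Put $\phi_C^R=\Pp(R\text{-free}\mid C)$.

\begin{lemma}\label{lem:local}
For $R\ge R_0$ and $0<z_j\le2$,
\[
\E^*\Big[G\prod_j(z_j/2)^{n_R(x^j)}\Big]\longrightarrow
\exp\int_{|C|\le R}\Big[\gamma(C)\prod_j\big(1+\Delta_C+(z_j-2)\phi_C^R\big)-(1+\Delta_C)^r\Big]d\pi .
\]
\end{lemma}

\begin{proof}
Label each node of an $R$-pattern by its column. We compare the factorial moments of the counts of labelled patterns, given $\mathbf x$, with those of unlabelled patterns under $\Pp$. Overlapping copies contribute $O(1/N)$, and by (P3) we may ignore differences between the conditions. There are three factors to compare.

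First, a node labelled $\omega$ can be placed in asymptotically $N\mu(\omega)$ ways instead of $N$. Second, for a node that is not a source, the probability of its prescribed function and inputs is divided by $(T_N\mu)(\omega)$ if its $r$ equations hold, and becomes zero otherwise. These two factors cancel in the limit, except at the sources.

Third, the pattern requires certain nodes $v$ to have no further readers. Other nodes read $v$ independently, each with probability $O(1/N)$. The sum of these probabilities is
\[
\sum_\omega\frac{N\mu(\omega)}{(T_N\mu)(\omega)}\,
\Pp(\text{a node reads $v$ and outputs $\omega$})+o(1)=K+o(1).
\]
Each such $v$ therefore contributes $e^{-K}$, as it does under $\Pp$.

It follows that the counts of labelled patterns converge to independent Poisson variables. Their intensity is obtained from $\pi$ by giving each labelling the weight
\begin{equation}\label{eq:weight}
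\mathbf 1\{\text{all equations of the pattern hold}\}\prod_{v\ \mathrm{source}}\mu_r(\omega_v).
\end{equation}
By (P2), no mass escapes to large patterns.

It remains to sum (\ref{eq:weight}) over labellings. By (\ref{eq:mu}), the column at a source can be generated by continuing its tree to infinite depth and drawing $r$ independent signs with the resulting bias. Given the full decorated loop, the replicas are then independent. In each replica the side inputs are independent, and their means are the biases of their trees.

Given the side inputs, the equations on the loop have two solutions if it is positive, none if it is negative, and one otherwise. The descendants are then determined. So each replica has total weight $1+\Delta_C$, of which $2\phi_C^R$ comes from $R$-free labellings. The generating functional of a Poisson process now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:law}]
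For $0<z_j\le2$ put
\[
X=\sum_{\mathbf x\ \mathrm{separated}}\ \prod_j(z_j/2)^{n(x^j)}\le S .
\]
Multiply the limit in Lemma~\ref{lem:local} by $\E S\to A_r$, and let $R\to\infty$. Lemma~\ref{lem:cubes} lets us replace $n_R$ by $n$. Since $\int\phi_C\,d\pi<\infty$, dominated convergence lets us replace $\phi_C^R$ by $\phi_C$. With (\ref{eq:Ar}) we obtain
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\E[GX]
=\lim_{R\to\infty}\exp\int_{|C|\le R}\Big[\gamma(C)\prod_j\big(1+\Delta_C+(z_j-2)\phi_C\big)-1\Big]d\pi
=\E\Big[G\prod_j\Lambda(z_j)\Big].
\end{equation}

By Lemma~\ref{lem:pairs}, the probability that two points of one $\Fix(u^e)$ have distance in $(R,\delta_*N]$ is $O(e^{-cR})$. So w.h.p. the clusters are the balls of radius $\delta_*N$ in $\Fix(u^e)$, and their diameters are bounded in probability. The same lemma with $\rho=(1-\epsilon_N)^2$ shows that w.h.p. fixed points of different conditions are more than $\delta_*N$ apart. By Lemma~\ref{lem:cubes} with $r=1$, the expected number of fixed points $x$ with non-integer $n(x)$ tends to zero. Together with Lemma~\ref{lem:count}, this proves (b).

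On these events, $X$ is the sum of $\prod_jz_j^{n_j}$ over ordered $r$-tuples of distinct clusters, where the $j$th cluster belongs to $\Fix(u^{e(j)})$ and has $2^{n_j}$ points. Since $\E Z=1$, the arrays $(Y_n^e)$ are tight in the countable set of finitely supported arrays. Take any subsequential limit, jointly with the pattern counts. Uniform integrability of $S$ carries (\ref{eq:main}) to this limit. Comparing coefficients in the $z_j$ gives
\[
\E\Big[G\prod_{e,n}(Y_n^e)_{r_{e,n}}\Big]=\E\Big[G\prod_{e,n}\Lambda_n^{r_{e,n}}\Big]
\]
for every finitely supported array of nonnegative integers $r_{e,n}$. Here $(Y)_k$ is the falling factorial.

The functions $G$ are closed under products and generate the $\sigma$-field of $\cC$. Hence, given $\cC$, the factorial moments of $(Y_n^e)$ are almost surely those of independent Poisson variables with means $\Lambda_n$. These moments determine the law. This proves (c). Part (a) follows because $u^1$ is uniform.
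\end{proof}

\head{Onset of complexity}
We now ask how hard it is to compute a steady state from the external condition. A \emph{rule} is a map $A:\{\pm1\}^{\cE}\to\mathbb R^N$. It may depend on the network in any way, so unlimited preprocessing is allowed. It \emph{$\eta$-succeeds} at $u$ if at most $\eta N$ coordinates have $|A_a(u)|<1/2$ and $H_u(\operatorname{sign}A(u))\le\eta N$. Its \emph{sensitivity} is
\[
\sigma(A)=\frac1N\sum_a\mathrm{Inf}(A_a),\qquad \mathrm{Inf}(f)=\sum_V|V|\hat f(V)^2 .
\]
For a Boolean $f$, $\mathrm{Inf}(f)$ is the mean number of external inputs whose flip changes $f$.

\begin{theorem}\label{th:hard}
(a) Let $\lambda\le1$ and $\eta>0$. A bounded number of parallel updates gives a rule of bounded sensitivity that, for large $N$, $\eta$-succeeds with probability at least $1-\eta$ over the network and $u$.

(b) Let $\lambda>1$. Then $\min_xH_u(x)\le N^{2/3}$ w.h.p. Nevertheless, there are $\eta,c>0$ such that w.h.p. the network has the following property. Every rule that $\eta$-succeeds on a fraction $p>0$ of the conditions satisfies
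\[
\big(1+\sigma(A)/p^2\big)\log(2/p)\ge cN .
\]

(c) Under the hypotheses of Theorem~\ref{th:law}, let a Boolean function $f(u)$, depending on the network, guess whether $\Fix(u)$ is empty. If $\mathrm{Inf}(f)=o(N)$ uniformly, its error probability is at least
\[
\E\min\{e^{-\Lambda(1)},1-e^{-\Lambda(1)}\}-o(1).
\]
This constant is positive. It is approached arbitrarily closely by guesses that read boundedly many external inputs.
\end{theorem}

The sensitivity needed for a constant success probability thus jumps at $\lambda=1$ from order one to order $N$, the order of the parity function. In the chaotic phase, polynomials of degree $o(N)$ with $\E_u\|A\|^2=O(N)$ succeed on a vanishing fraction of the conditions. An AND-OR-NOT circuit of size $M$ and fixed depth $t\ge2$ has sensitivity $O((\log M)^{t-1})$ \cite{Boppana}, so constant success requires $M\ge\exp(cN^{1/(t-1)})$. These are not lower bounds for all polynomial-time algorithms. For instance, Gaussian elimination finds the fixed points of affine networks.

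The proof of (b) follows the overlap gap method \cite{GJW}, with the positive correlation idea of Huang and Sellke \cite{HS}. The threshold is exact because (\ref{eq:expand}) opens a gap as soon as $\lambda>1$.

\begin{proof}
(a) Start from $x^0=(1,\dots,1)$ and update all nodes in parallel. Then $H_u(x^t)=|x^t-x^{t+1}|$. The ancestors of a given node up to depth $t+1$ form a tree w.h.p., and $\E x^0_vx^1_v=0$. By (\ref{eq:Q}), $\E H_u(x^t)/N\to(1-Q^t(0))/2$, which tends to zero with $t$. Apply Markov's inequality. Each $x_a^t$ depends on at most $tK^t$ external values.

(b) Changing the data of one node changes $\min H_u$ by at most one. By the bounded differences inequality, it has Gaussian tails on the scale $\sqrt N$ about its mean. It vanishes with probability at least $1/\E Z^2\ge c$. So its mean is $O(\sqrt N)$, and the first claim follows.

Call $d$ \emph{forbidden at correlation $\rho$} if $\delta_*/2\le d\le\delta_*$, or if $d\le\delta_*$ and $\rho\le1/e$. By (\ref{eq:expand}) there is $\kappa>0$ such that $g_\rho(d)\ge d+\kappa$ for all forbidden $d$. Call a $\rho$-correlated pair $(u,u')$ \emph{bad} if there are $x,y$ with $H_u(x),H_{u'}(y)\le\eta N$ and $|x-y|/N$ forbidden.

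Fix a forbidden distance $k$ and the two sets $V,V'$ of violated equations. If $x$ and $y$ differ on $B$, the outputs must differ on $B\triangle V\triangle V'$, a set of size at most $k+2\eta N$. As in (\ref{eq:pairs}), the expected number of such pairs is at most
\[
\Pp\big[\Bin(N,g_\rho(k/N))\le k+2\eta N\big]\le e^{-2N(\kappa-2\eta)^2}.
\]
There are at most $e^{2Nh(\eta)}$ choices of $V,V'$, where $h$ is the binary entropy. For small enough $\eta\le\delta_*/8$, a pair is therefore bad with probability at most $e^{-2c_1N}$, uniformly in $\rho$. By Markov's inequality, w.h.p. the network makes this probability at most $e^{-c_1N}$ for all $\rho=(1-1/L)^t$ with $1\le t\le L\le N$. Fix such a network.

Given a rule, put $L=1+\lfloor16\sigma(A)/(\delta_*p^2)\rfloor$. If $L>N$ the conclusion holds. Otherwise let $u_0,\dots,u_L$ be the stationary chain that resamples each coordinate with probability $1/L$ at each step. Its transition operator is positive semidefinite and fixes constants, so the rule succeeds at both ends of a step with probability at least $p^2$. The Fourier expansion gives
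\[
\E\|A(u_0)-A(u_1)\|^2\le2N\sigma(A)/L .
\]

Call a step \emph{good} if the rule succeeds at both ends and the rounded outputs are within distance $\delta_*N/2$. When both ends succeed, this distance is at most $2\eta N+\|A(u_0)-A(u_1)\|^2$. So a step is good with probability at least $p^2-8\sigma(A)/(\delta_*L)\ge p^2/2$.

The Blakley--Roy inequality \cite{BR} states that $\langle v,M^Lv\rangle\ge\langle v,Mv\rangle^L$ for a symmetric matrix $M$ and a unit vector $v$, both with nonnegative entries. Apply it with $v$ constant and $M$ the transition matrix restricted to good steps. All $L$ steps are then good with probability at least $(p^2/2)^L$.

On that event the distance from the first rounded output either enters $[\delta_*N/2,\delta_*N]$, or is still below $\delta_*N/2$ at time $L$, when the correlation with $u_0$ is at most $1/e$. In both cases some pair $(u_0,u_t)$ is bad. Hence $(p^2/2)^L\le Ne^{-c_1N}$, which gives the claim.

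(c) Choose $\epsilon_N\to0$ such that $N\epsilon_N\to\infty$ and $\epsilon_N\mathrm{Inf}(f)\to0$ uniformly. Since $\Pp_u[f(u^e)\ne f(u)]\le\epsilon_N\mathrm{Inf}(f)/2$, w.h.p. $f$ makes the same guess at $u^1,\dots,u^s$. Each $u^e$ is uniform. So the error probability is at least $\E\min(\psi,1-\psi)-o(1)$, where $\psi$ is the fraction of these conditions without a fixed point.

By Theorem~\ref{th:law}(c), $\psi$ converges in law to $\Bin(s,e^{-\Lambda(1)})/s$. Letting $s\to\infty$ gives the bound, which is positive because $0<\E\Lambda(1)<\infty$. Conversely, the event $\{e^{-\Lambda(1)}>1/2\}$ can be approximated in probability by an event determined by the $R$-pattern counts. Guess ``empty'' on that event, and make a fixed guess if the patterns contain more than a large constant number of nodes. The joint convergence in Theorem~\ref{th:law}(c) finishes the proof.
\end{proof}

\head{Clustering beyond $K=2$}
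We finally leave the external inputs free, as in \cite{CLPWZ}. The solution set is the disjoint union $\cS=\bigcup_u\Fix(u)$, and $|\cS|=2^{|\cE|}\E_uZ$. For $\lambda\ne1$, Lemma~\ref{lem:pairs} and the Paley--Zygmund inequality give
\begin{equation}\label{eq:size}
\Pp\big(|\cS|\ge2^{|\cE|-1}\big)\ge c .
\end{equation}
In this generality the probability need not tend to one, since a single equation $x_a=-x_a$ can make $\cS$ empty.

\begin{theorem}\label{th:free}
(a) Let $\alpha I<1$, which holds for every $\alpha<1$ if $I\le1$. For each $\delta>0$ there is $c>0$ such that w.h.p. all but at most $e^{-cN}2^{|\cE|}$ points of $\cS$ lie in one $\delta$-cluster.

(b) Let $I>1$. If $\alpha<1$ is close enough to $1$, there are $\delta,c>0$ such that w.h.p. every $\delta$-cluster of $\cS$ has at most $e^{-cN}2^{|\cE|}$ points.
\end{theorem}

On the event (\ref{eq:size}), one cluster holds all but an exponentially small fraction of $\cS$ in case (a). In case (b), $\cS$ shatters into exponentially many clusters, each holding an exponentially small fraction.

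\begin{proof}
(a) Choose $\rho<1$ so close to $1$ that $d-g_\rho(d)\ge(1-\lambda)\delta/2$ for $d\ge\delta$. By (\ref{eq:pairs}), Lemma~\ref{lem:pairs} and Markov's inequality, w.h.p. the network has two properties. First, $\E_uZ^2\le N$. Second, $\rho$-correlated conditions $u,u'$ admit $x\in\Fix(u)$ and $y\in\Fix(u')$ with $|x-y|>\delta N$ with probability at most $e^{-c_1N}$.

Suppose that more than $3\beta2^{|\cE|}$ points lie outside the largest cluster. The clusters can then be divided into two groups with at least $\beta2^{|\cE|}$ points each. By Cauchy--Schwarz, each group projects onto a set of conditions of measure at least $\beta^2/N$.

Reverse hypercontractivity \cite{MORSS} states that if two subsets of the cube have measure at least $b$, a $\rho$-correlated pair falls in their product with probability at least $b^{2/(1-\rho)}$. Points in different groups are more than $\delta N$ apart. Hence $(\beta^2/N)^{2/(1-\rho)}\le e^{-c_1N}$, and $\beta$ is exponentially small.

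(b) The function $g/\alpha$ does not depend on $\alpha$ and has slope $I>1$ at zero. So there are $\kappa,\delta>0$ such that $g(d)\ge(1+\kappa)d$ on $[0,2\delta]$ for all $\alpha$ close to $1$. Let $P_k$ be the number of ordered pairs in $\cS$ at distance $k$. For $k\le2\delta N$, (\ref{eq:pairs}) and Hoeffding's inequality give
\[
\E\big[4^{-|\cE|}P_k\big]=b_0(k)\le\exp\Big\{-2N\Big(\frac{\kappa k}N+\frac{1-\alpha}2\Big)^2\Big\}.
\]
W.h.p. $|\cE|\le2(1-\alpha)N$. If $(1-\alpha)\log4<\kappa^2\delta^2$, Markov's inequality shows that w.h.p. $P_k=0$ for $\delta N<k\le2\delta N$. Every cluster then has diameter at most $\delta N$. Its squared cardinality is at most $\sum_{k\le\delta N}P_k$, which w.h.p. is at most $4^{|\cE|}e^{-(1-\alpha)^2N/4}$.
\end{proof}

Part (b) uses the pair-counting method of \cite{MMZ}. The AND-OR class has $I=K2^{1-K}\le1$. For $K=2,3$ it is the only class of functions depending on all $K$ inputs that has $I\le1$, in agreement with the findings of \cite{CLPWZ}. Now consider the class generated by negations from
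\[
y_1\wedge\dots\wedge y_{K-2}\wedge(y_{K-1}\vee y_K).
\]
Flipping one of the first $K-2$ inputs changes the output with probability $3\cdot2^{1-K}$, and flipping one of the last two does so with probability $2^{1-K}$. Thus $I=(3K-4)2^{1-K}$, which is at most $1$ for all $K\ge4$. This class does not shatter at any $\alpha<1$. As a statement about the bulk of the fixed points, the conjecture of \cite{CLPWZ} is therefore false for every $K\ge4$. Theorem~\ref{th:free} does not exclude further clusters of exponentially small total weight.

\head{Conclusion and outlook}
In a chaotic non-affine ensemble, the number of fixed points has two sources of randomness. The short feedback loops and their surroundings determine the means $\Lambda_n$. The rest of the network contributes Poisson noise, and no guess of sublinear sensitivity about the existence of a fixed point can exploit it. The line $\lambda=1$ is also where rules of sublinear sensitivity stop finding approximate fixed points. With free external inputs, the bulk of the solutions shatters at some $\alpha<1$ exactly when the ensemble can cross this line.

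\head{Open questions}
Theorem~\ref{th:free} does not locate the clustering transition, and it leaves open the proposal of \cite{CLPWZ} that the XOR class clusters first. It is also open whether the barrier of Theorem~\ref{th:hard} holds for all polynomial-time algorithms in some non-affine ensembles. Finally, the type of a periodic orbit satisfies an equation similar to $T\mu=\mu$, so the method may extend to attractors of any fixed period.

\begin{thebibliography}{99}
\bibitem{Kauffman} S. A. Kauffman, J. Theor. Biol. {\bf 22}, 437 (1969).
\bibitem{DP} B. Derrida and Y. Pomeau, Europhys. Lett. {\bf 1}, 45 (1986).
\bibitem{CLPWZ} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina, {\it Core percolation and onset of complexity in Boolean networks}, arXiv:cond-mat/0412443.
\bibitem{CLPWZ2} L. Correale, M. Leone, A. Pagnani, M. Weigt and R. Zecchina, {\it Computational core and fixed-point organisation in Boolean networks}, arXiv:cond-mat/0512089.
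\bibitem{ST} B. Samuelsson and C. Troein, Phys. Rev. Lett. {\bf 90}, 098701 (2003).
\bibitem{LPPZ} M. Leone, A. Pagnani, G. Parisi and O. Zagordi, {\it Finite size corrections to random Boolean networks}, arXiv:cond-mat/0611088.
\bibitem{MTBD} S. Marcus, A. M. Turner, G. Bunin and B. Derrida, {\it Fixed points of Boolean networks with sparse connections}, arXiv:2603.01008.
\bibitem{RW} R. W. Robinson and N. C. Wormald, Random Struct. Algorithms {\bf 3}, 117 (1992); S. Janson, Combin. Probab. Comput. {\bf 4}, 369 (1995).
\bibitem{DF} B. Derrida and H. Flyvbjerg, J. Phys. A {\bf 20}, L1107 (1987).
\bibitem{Post} E. L. Post, {\it The Two-Valued Iterative Systems of Mathematical Logic} (Princeton University Press, 1941).
\bibitem{Mossel} E. Mossel, Geom. Funct. Anal. {\bf 19}, 1713 (2010).
\bibitem{Savicky} P. Savick\'y, Discrete Math. {\bf 83}, 95 (1990).
\bibitem{Boppana} R. B. Boppana, Inform. Process. Lett. {\bf 63}, 257 (1997).
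\bibitem{GJW} D. Gamarnik, A. Jagannath and A. S. Wein, {\it Low-degree hardness of random optimization problems}, Proc. 61st IEEE FOCS (2020).
\bibitem{HS} B. Huang and M. Sellke, {\it Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem{BR} G. R. Blakley and P. Roy, Proc. Amer. Math. Soc. {\bf 16}, 1244 (1965).
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov, Israel J. Math. {\bf 154}, 299 (2006).
\bibitem{MMZ} M. M\'ezard, T. Mora and R. Zecchina, Phys. Rev. Lett. {\bf 94}, 197205 (2005).
\end{thebibliography}

\end{document}
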